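# Tethered Path Planning without Driving over the Tether: Workspace Convexity and Constant-Factor Detours

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what a tethered robot loses when it may not drive over its own tether. The robot is a point in a planar polygonal environment, the tether is taut, and the base lies on the boundary. Grazing the tether is allowed, as is grazing an obstacle. The configurations that remain reachable are proven to form a convex set, so reconfiguration between two of them costs nothing extra. For tours that start and end with the tether retracted, the convexity gives three results. (a) Every tour can be replaced by one that never drives over the tether, visits the same goals in the same order, uses no more tether at any goal, and is at most $3+\sqrt2$ times as long. (b) With an unlimited tether the factor $2$ suffices, and for ordered goals it is optimal. (c) With a limited tether and ordered goals no factor below $5/2$ is possible, and none below $3$ if the tether may not be longer at any goal.

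**Index Terms:** Tethered Path Planning, Self-Crossing Tether, Multi-Goal Planning, Workspace Convexity

## I. Introduction

A ground robot that drives over its cable may damage it or be caught in it. Avoiding this is awkward for a planner, because the cable is an obstacle whose shape depends on the robot's earlier motion.

Yang, Xiong and Wang [1] showed that the configurations allowed by a tether length limit form a convex set. They used this to solve four problems: tethered reconfiguration (TR), tethered planning to one goal (TP), tethered multi-goal visiting (TMV), and the tethered travelling salesman problem (TTSP). Their theory permits self-crossing tethers, whereas their implementation discards them [1, Section VII-A]. This raises a question. *If the robot may not cross its tether, is the workspace still convex, and how much longer do optimal motions become?*

A constant bound on the detour is not evident. A goal just across the tether may require a whole loop to be unwound. Moreover, once a loop is unwound, a later part of the tour that used to retract tether may pay it out instead, and so violate the length limit.

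We answer the question for a point robot in a polygonal environment with its base on the boundary. The workspace remains convex (Theorem 12), and the worst-case ratio between the restricted and unrestricted optima is as follows.

| Problem | Worst-case ratio |
|---|---|
| TR between two permitted configurations | $1$ |
| TP from a given permitted configuration | unbounded |
| TMV, unlimited tether | exactly $2$ |
| TMV, limited tether | between $5/2$ and $3+\sqrt2$ |
| TTSP, unlimited tether | at most $2$ |
| TTSP, limited tether | at most $3+\sqrt2$ |

The upper bounds are independent of the obstacles and the goals, and they require no additional tether.

Section II reviews earlier work and Section III fixes the model. Section IV locates the configurations in which the robot stands on its tether. Section V proves the convexity. Upper and lower bounds are given in Sections VI and VII, and Section VIII concludes.

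## II. Related Works

### A. Planning under a Tether Length Limit

Xavier [2] and Brass, Vigan and Xu [3] gave polynomial algorithms for TP with a taut tether that the robot may cross. Kim, Bhattacharya and Kumar [4] searched a homotopy-augmented graph. Convexity with respect to tether length appears in [1] and, for point robots, in the work of Teshnizi and Shell [5]. For point robots it is also an instance of the convexity of balls in CAT(0) spaces [6], and we use it as a known fact. Multi-goal problems are treated in [1], [7], [8].

### B. Planning with Contact and Entanglement Constraints

Igarashi and Stilman [9] included cable–robot collisions in a search-based planner. Battocletti et al. [10] compared many definitions of entanglement. The closest statement to our convexity theorem is [11, Proposition 2]. For several of those definitions, it shows that non-entanglement is preserved along a shortest path between two non-entangled configurations. Its criteria, such as an obstacle-free convex hull of the tether, differ from the contact condition used here. We know of no earlier constant bound on the detour caused by that condition.

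### C. Loop Removal and Tether Resets

Retracing the tether is a familiar manoeuvre [12]. Shapovalov and Pereira [13] reset the tether when it becomes too long compared with the shortest one. Our Theorem 18 is a taut version of chronological loop erasure [14]. Charging resets to the distance already travelled is an idea from shallow-light trees [15]. There it requires slack in the distance from the root, which Theorem 20 avoids.

## III. Problem Modelling

The assumptions are as follows.

1. The free space $M\subset\mathbb R^2$ is compact, connected, and bounded by finitely many disjoint simple polygons.
2. The robot is a point, except in Section V-C.
3. The tether is taut and has no thickness.
4. The base $p_0$ lies on $\partial M$, for example on a wall or a docking station. It is counted as a vertex.

### A. Terminologies and Notations

**Definition 1.** (Configuration) Let $\mathrm{pr}:X\to M$ be the universal cover, with its path metric $d$. Fix a point $o$ over $p_0$. A *configuration* is a point $x\in X$. Its location is $\mathrm{pr}(x)$, its *tether* is the shortest path $[o,x]$, and its tether length is $|x|=d(o,x)$. It is *admissible* if $|x|\le L$, where $L\in(0,\infty]$ is given. A *motion* is a path $\beta$ in $X$, and $g(\beta)$ is its length.

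Deck transformations are denoted by $\tau$. They are the isometries of $X$ that preserve locations.

**Remark 2.** (Standard Facts) The space $X$ is CAT(0) [6, II.4.1 and II.5.6]. That is, distances between points of a geodesic triangle are at most the corresponding distances in the planar triangle with the same side lengths. We use the following facts.

1. Geodesics are unique and vary continuously with their endpoints. Local geodesics are geodesics, and balls are convex [6, II.1.4]. Here a set is *convex* if it contains $[a,b]$ whenever it contains $a$ and $b$.
2. A path is geodesic exactly when it is straight away from vertices and makes an angle of at least $\pi$, measured inside $X$, at each vertex it passes. A vertex where this angle exceeds $\pi$ is a *bend*.
3. There is $\lambda>0$ with $d(z,\tau z)\ge\lambda$ for all $z$ and all $\tau\ne1$.
4. A *chord* is a straight segment that joins two vertices and otherwise lies in the interior of $X$. Chords form a locally finite family. Since $X$ is simply connected, a chord splits it into two open *sides*. By uniqueness of geodesics, either side together with the chord is convex.

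**Definition 3.** (Contact, Clear) A configuration $x$ is *in contact* if $\tau x\in[o,x]$ for some $\tau\ne1$, so that the robot stands on an earlier point of its tether.

Consider the motions from $o$ that, after their start, avoid $\partial X$ and are never in contact. Let $S$ be the closure of the set of configurations they reach. Configurations and motions in $S$ are *clear*. The *clear workspace* is $\{x\in S:|x|\le L\}$.

The closure ensures that shortest motions exist. Theorem 12 shows that it does not let the robot slip across its tether.

**Definition 4.** (Self-Crossing) A tether $\sigma$ *crosses itself* if, for some $\tau\neq1$, the point or subarc $I=\sigma\cap\tau\sigma$ contains no endpoint of either curve, and $\sigma$ arrives at $I$ on one side of $\tau\sigma$ and leaves on the other. Strands that only touch do not cross.

### B. Problem Statement

**Problem 5.** (TR and TP) Find a shortest admissible motion from a given configuration to a given configuration (TR) or to a given location (TP).

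**Problem 6.** (TMV and TTSP) Find a shortest admissible motion from $o$ to $o$ that visits finitely many given locations, in a given order (TMV) or in any order (TTSP).

We write $\mathrm{OPT}$ for the optimal length, and $\mathrm{OPT}_{\rm clear}$ for the optimal length among clear motions.

## IV. Straightness of the Contact Set

Although the tether moves with the robot, the strand on which the robot stands is locally fixed.

**Lemma 7.** (Pinning) Let $\tau z\in[o,z]$ with $\tau\ne1$. Then $[o,z]$ has a bend $b$ strictly between $\tau z$ and $z$, and $[o,b]\subset[o,z']$ for all $z'$ near $z$.

*Proof.* A geodesic without bends projects to a straight segment, so it cannot join two distinct configurations with the same location. This gives $b$. The initial direction of $[b,z']$ is continuous in $z'$. For $z'$ near $z$, the concatenation of $[o,b]$ and $[b,z']$ therefore still has an angle greater than $\pi$ at $b$, and is geodesic. ∎

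**Definition 8.** (Contact Chord) A chord $e$ is a *contact chord* if there is $\tau_e\ne1$ such that $\tau_e e\subset[o,z]$ for every $z\in e$. We fix one such $\tau_e$.

Every point of such a chord is in contact, so $o\notin e$. Let $H_e$ be the side of $e$ that does not contain $o$.

**Lemma 9.** Let $z$ be an interior point of $X$, and let $\tau z\in[o,z]$ with $\tau\ne1$. Then $\tau z$ lies on a chord $f\subset[o,z]$, and $\tau^{-1}f$ is a contact chord through $z$.

*Proof.* The tether has a vertex before the interior point $\tau z$, namely $o$. By Lemma 7 it also has one after it. The nearest such vertices bound the chord $f$.

Put $e=\tau^{-1}f$ and $E=\{z'\in e:f\subset[o,z']\}$. This set is closed and contains $z$. If $z'\in E$ is not an endpoint of $e$, Lemma 7 gives a bend after $\tau z'$, hence at or after the end of $f$. So $E$ contains a neighbourhood of $z'$ in $e$. By connectedness, $E=e$. ∎

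## V. Convexity of the Clear Workspace

### A. Construction of the Walls

Let
$$K=X\setminus\bigcup_e H_e,$$
where $e$ ranges over all contact chords. By Remark 2, $K$ is closed and convex and contains a neighbourhood of $o$. A *wall* is a contact chord contained in $K$.

**Lemma 10.** A point of $K$ in the interior of $X$ lies on at most one contact chord.

*Proof.* Suppose that such a point $z$ lies on distinct contact chords $e$ and $e'$. They are transversal at $z$. Write $\tau=\tau_e$ and $\tau'=\tau_{e'}$. Both $\tau e$ and $\tau'e'$ lie on $[o,z]$, which passes through each point only once, so $\tau\ne\tau'$. We may assume that $\tau z$ precedes $\tau'z$.

Apply Lemma 9 to the point $\tau'z$ and the transformation $\tau\tau'^{-1}$. The chord $f$ is $\tau e$, so $\tau'e$ is a contact chord. The tether $[o,z]$ crosses it transversally while running along $\tau'e'$, and hence enters $H_{\tau'e}$. But $[o,z]\subset K$ by convexity, a contradiction. ∎

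**Lemma 11.** Every contact chord with a non-endpoint in $K$ is a wall. The components of $X\setminus K$ are exactly the sets $H_e$ for which $e$ is a wall.

*Proof.* Take a sufficiently small disc centred at a point of $K$ in the interior of $X$. By local finiteness and Lemma 10, there are two possibilities. Either the disc meets no contact chord and lies in $K$, or it meets exactly one, which bounds a closed half-disc equal to its intersection with $K$.

Thus $K$ meets the relative interior of a contact chord in a relatively open and closed set. This proves the first claim.

For a wall $e$, the set $H_e$ is open, connected and disjoint from $K$, and its frontier $e$ lies in $K$. So it is a component of $X\setminus K$.

Conversely, join $o$ to any $x\notin K$ by a path whose non-endpoints lie in the interior of $X$. Its last point in $K$ is the centre of a half-disc as above, and so lies on a wall $e$. The path then enters $H_e$ and never meets $e$ again. Hence $x\in H_e$. ∎

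### B. Proof of Convexity

**Theorem 12.** (Convexity) We have $S=K$. In particular, the clear workspace is convex for every $L$. Moreover, every clear polygonal motion can be approximated arbitrarily well, in position and length, by motions that avoid $\partial X$ and are never in contact.

*Proof.* By Lemma 11, $K$ is obtained by cutting $X$ along locally finitely many chords and discarding their pairwise disjoint far sides. At each vertex of $K$ a single sector of positive angle remains. So $K$ is a connected polygonal surface with boundary.

Its interior $K^\circ$ consists of the points of $K$ on neither $\partial X$ nor a wall. This set is connected and dense in $K$. By Lemmas 9 and 11 it contains no configuration in contact. Every point of $K^\circ$ can be reached from $o$ through $K^\circ$, so $K\subset S$.

A motion from $o$ that is never in contact meets no contact chord, and so stays in $K$. Hence $S\subset K$.

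The clear workspace is now the intersection of two convex sets. The approximation is obtained by pushing the motion slightly off the boundary of the surface $K$. ∎

**Corollary 13.** The tether of a clear configuration does not cross itself.

*Proof.* Suppose that it does, with $\sigma,\tau,I$ as in Definition 4. For $z\in I$, the distinct points $z$ and $\tau^{-1}z$ both lie on $\sigma$, and their order is constant on $I$. After exchanging the two strands if necessary, $\tau^{-1}z$ comes first.

Given $z\in I$, take the bend $b$ from Lemma 7. For $z'\in\tau\sigma$ near $z$, we have $\tau^{-1}z'\in[o,b]\subset[o,z']$. Thus, near $I$, the curve $\tau\sigma$ consists of configurations in contact.

Because the curves cross, every path sufficiently close to $\sigma$ meets this part of $\tau\sigma$. But $\sigma\subset S$ by convexity, which contradicts the approximation in Theorem 12. ∎

### C. Circular Robots

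As in [1], the centre of a circular robot of radius $\varrho>0$ must keep away from obstacles, while its tether need not. Let $\widetilde C$ be the set of configurations whose locations are at distance at least $\varrho$ from $\partial M$. Contact still refers to the centre. The following statement concerns clearness alone, with no length limit.

**Theorem 14.** If $x_1$ and $x_2$ are joined by a clear motion in $\widetilde C$, then every shortest motion $\beta$ between them in $\widetilde C$ is clear.

*Proof.* Suppose that $\beta$ enters $H_e$, and let $a$ be the infimum of the times at which it lies there. The set $e\cap\widetilde C$ is a finite union of closed intervals and avoids the ends of $e$. Let $J$ be its component containing $\beta(a)$.

Extend $J$ slightly along $e$ at both ends, and continue from each end straight to a nearest boundary point. This gives a polygonal path $\alpha$ with ends on $\partial X$. It meets $\widetilde C$ only in $J$ and agrees with $e$ near $J$.

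Since $X$ is simply connected, the parity of crossings with $\alpha$ defines a locally constant function $\chi:X\setminus\alpha\to\{0,1\}$. Normalise it so that, near $J$, it equals $1$ on $H_e$ and $0$ on the other side.

The motion $\beta$ cannot return to $J$ after time $a$. If it did, minimality would force it to run along $J$ in between, contrary to the choice of $a$. Hence $\chi(x_2)=1$.

Now follow $\beta$ backwards from $\beta(a)$ to $x_1$, and then follow the given clear motion to $x_2$. This path lies in $\widetilde C\setminus H_e$. After its last visit to $J$ it has $\chi=0$, a contradiction. ∎

## VI. Solutions to Problems

### A. Clear Reconfiguration

**Corollary 15.** The optimal TR motion between two clear admissible configurations is clear.

*Proof.* It is the geodesic between them, so Theorem 12 applies. ∎

A planner that joins goal configurations by geodesics, as in [1], therefore needs to test clearness only at the goals.

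### B. Construction of Shadows

**Definition 16.** (Shadow) A *shadow* of a polygonal path $\gamma$ in $M$ is a clear motion made of finitely many moves of two kinds.

1. A *step* is a straight segment. The projections of the steps, taken in order, concatenate to $\gamma$.
2. A *jump* is the geodesic between two configurations with the same location, one of which lies on the tether of the other. It is *inward* if it shortens the tether, and *outward* otherwise.

Time is measured along $\gamma$, so jumps take no time, although their length is counted. The *states* at time $t$ are the configurations over $\gamma(t)$ occupied at that time during a step or at the ends of jumps.

In an inward jump the robot follows its tether backwards around a loop. The length of the jump equals the decrease in tether length.

**Lemma 17.** (Folding) Let $x:[0,T]\to X$ be a polygonal motion with $x(0)\in S$. Then $\mathrm{pr}\circ x$ has a shadow starting at $x(0)$ such that:

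1. every state at time $t$ has tether length at most $|x(t)|$;
2. the shadow ends at $x(T)$ if $x(T)\in S$;
3. all jumps are inward if $x$ is a single straight segment.

*Proof.* Let $e$ be a wall. Then $\tau_e e\subset S$ by convexity. The tether of any $u\in H_e\cup e$ meets $e$ at some point $z$, and $\tau_ez\in[o,z]$. Hence
$$|\tau_eu|\le|\tau_ez|+d(z,u)=|u|-d(\tau_ez,z)\le|u|-\lambda. \tag{1}$$

We induct on an integer $k\ge1$ with $\max_t|x(t)|<k\lambda$. If $x$ stays in $S$, it is its own shadow. By (1), this covers $k=1$.

In general, each straight piece of $x$ meets $S$ in an interval, so $x$ makes finitely many excursions outside $S$. By Lemma 11, each lies in one set $H_e$ with $e$ a wall. It starts at a point $a\in e$, and either returns at a point $b\in e$ or is still outside $S$ at time $T$. Replace it by:

- the inward jump from $a$ to $\tau_ea$;
- a shadow obtained from the image of the excursion under $\tau_e$, which exists by (1) and induction;
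- the outward jump from $\tau_eb$ to $b$, if the excursion returns.

These pieces fit together by property 2 of the inductive hypothesis. Properties 1 and 2 follow. A straight segment that leaves the convex set $S$ never returns, and its image under $\tau_e$ is again straight. This gives property 3. ∎

### C. Tours with an Unlimited Tether

**Theorem 18.** For every polygonal path $\gamma$ in $M$ starting at $p_0$, there is a clear motion from $o$ to $o$ that visits the points of $\gamma$ in order and has length at most $2g(\gamma)$.

*Proof.* Process the segments of $\gamma$ in order. Lift each from the current configuration and follow its shadow from Lemma 17, which has only inward jumps. Finally, follow the tether to $o$.

The steps have total length $g(\gamma)$, so they pay out at most $g(\gamma)$ of tether. All other moves retract tether at unit rate, and so have total length at most $g(\gamma)$. ∎

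### D. Tours with a Limited Tether

Neither construction suffices alone. The motion of Theorem 18 is short but may need extra tether. The shadow of Lemma 17 needs none, but it pays for two jumps whenever the given motion crosses a wall and returns, however briefly. We let the robot behave as in the first construction and use the second as a reference.

For $0\le h\le|a|$, write $a^h$ for the point of $[o,a]$ at distance $h$ from $o$.

**Lemma 19.** For $0\le h\le|a|$ and $0\le k\le|b|$,
$$d(a^h,b^k)^2\le(h-k)^2+d(a,b)^2.$$

*Proof.* We may assume $a,b\ne o$. Let $\phi$ be the angle at $o$ in the planar comparison triangle for $o,a,b$. Then
$$d(a^h,b^k)^2\le(h-k)^2+2hk(1-\cos\phi).$$
The last term is at most $2|a||b|(1-\cos\phi)=d(a,b)^2-(|a|-|b|)^2$. ∎

**Theorem 20.** (Constant Detour without Extra Tether) Let $x:[0,T]\to X$ be a polygonal motion from $o$, parametrised by arc length. There are a clear motion $\beta$ from $o$ to $o$ and a nondecreasing map $t\mapsto s(t)$ such that:

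1. $\beta(s(t))$ has the same location as $x(t)$, and $|\beta(s(t))|\le|x(t)|$;
2. the tether length along $\beta$ never exceeds $\max_t|x(t)|$;
3. $g(\beta)\le(3+\sqrt2)\,T$.

*Proof.* Let a reference configuration $r$ run through the shadow of $x$ from Lemma 17. We move the robot's configuration $y$, starting at $o$. We maintain the invariant that $y$ and $r$ are clear, have the same location, and satisfy $|y|\le|r|$. A *switch* moves $y$ to $r$ along $[y,r]$.

**Construction.** The moves of $r$ are processed in order.

- *The reference jumps.* If $|y|\le|r|$ still holds afterwards, $y$ stays where it is. Otherwise it switches.
- *The reference steps.* Lift the same segment of $M$ from $y$, and let $y$ follow its shadow with inward jumps only, simultaneously with $r$. If $|y|\le|r|$ would fail, stop at the infimum of the times of failure. Then switch, and let $y$ copy the rest of the reference step.

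Inward jumps of $y$ preserve the invariant, so $|y|=|r|$ at a switch of the second kind. There is at most one switch for each move of $r$, so the construction is finite. At the end, $y$ follows its tether to $o$. Let $\beta$ be the whole motion of $y$.

All moves are geodesics between clear configurations, so $\beta$ is clear by Theorem 12. Property 1 follows from the invariant and Lemma 17. Property 2 follows from the convexity of balls.

**Length.** Define
$$w=d\big(y,r^{|y|}\big),\qquad \Phi=|y|+w.$$
For each event we bound the distance travelled by $y$ plus the increase in $\Phi$.

(a) *Both configurations step a distance $\varepsilon$, to $y'$ and $r'$.* The tether length of $y$ changes by at most $\varepsilon$. By Lemma 19,
$$d\big(r^{|y|},r'^{\,|y'|}\big)\le\sqrt2\,\varepsilon.$$
So $w$ increases by at most $(1+\sqrt2)\varepsilon$. The total is at most $(3+\sqrt2)\varepsilon$.

(b) *The robot jumps inward to $y^h$.* Its travel equals the decrease in $|y|$. Lemma 19, applied to $y$ and $r^{|y|}$, gives $d(y^h,r^h)\le w$. The total is at most $0$.

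(c) *The reference jumps to $r'$ with $|r'|\ge|y|$.* One of the tethers of $r$ and $r'$ contains the other, so $r'^{\,|y|}=r^{|y|}$. The total is $0$.

(d) *The robot switches.* Its target is $r^h$ for some $h\le|y|$, where $r$ denotes the reference before its jump, if there is one. The travel is at most $w+|y|-h$, and $\Phi$ falls from $|y|+w$ to $h$. The total is at most $0$.

Initially $\Phi=0$, and the final return costs $|y|\le\Phi$. Summing over the events gives property 3. ∎

### E. Multi-Goal Visiting and Travelling Salesman Tours

**Corollary 21.** Every feasible instance of TMV or TTSP has a clear solution for the same $L$, and
$$\mathrm{OPT}_{\rm clear}\le(3+\sqrt2)\,\mathrm{OPT}.$$
If $L=\infty$, then $\mathrm{OPT}_{\rm clear}\le2\,\mathrm{OPT}$.

*Proof.* A bounded set contains only finitely many configurations over each goal, and balls are convex. So an optimal tour exists and is a concatenation of geodesics. Apply Theorem 20 to it, or Theorem 18 to its projection. ∎

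## VII. Worst-Case Results

Call a tour *uncrossed* if its tether does not cross itself at the moments when it serves the goals. Clear tours are uncrossed by Corollary 13. The lower bounds below hold for all uncrossed tours. Thus both the upper and the lower bounds also apply to a planner that merely discards self-crossing goal configurations.

### A. Construction Details

Take finitely many consecutive intervals $[a_j,a_j+w_j]\subset[0,W]$, the first starting at $0$. For small $\eta>0$, put $u_j=a_j+2\eta$ and $v_j=a_j+w_j-\eta$. Let $M$ be the corridor $[0,W]\times[-\eta,\eta]$ minus the obstacles
$$O_j=(u_j,v_j)\times(-2\eta/3,-\eta/3).$$
Set $p_0=(0,0)$ and $q=(W,0)$.

For each $j$, define a continuous map $M\to\mathbb R/2\mathbb Z$ as follows. At abscissa $\xi$, its value is $0$ if $\xi\le u_j$ and $1$ if $\xi\ge v_j$. In between it is $\pm(\xi-u_j)/(v_j-u_j)$, with the plus sign above $O_j$ and the minus sign below. Lift this map to $\theta_j:X\to\mathbb R$ with $\theta_j(o)=0$. Counting horizontal travel gives
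$$g(\beta)\ge\sum_j(v_j-u_j)\operatorname{Var}(\theta_j\circ\beta), \tag{2}$$
where $\operatorname{Var}$ denotes total variation.

The only configuration over $q$ with tether length at most $W$ has a straight tether. It satisfies $\theta_j=1$ for all $j$.

Fix an integer $m\ge2$, put $\delta=1/m$, and define these lists of goals.

- $A_j$ consists of $m+1$ equally spaced points from $(u_j,\eta)$ to $(v_j,\eta)$.
- $B_j$ consists of $m+1$ equally spaced points from $(v_j,-\eta)$ to $(u_j,-\eta)$.
- $\bar A_j$ and $\bar B_j$ are the reversed lists.
- $G_j$ consists of $(u_j-\eta,\eta)$ followed by $(u_j-\eta,-\eta)$.
- $R_j$ is the concatenation $B_jG_j\bar B_j$.

**Lemma 22.** Every uncrossed tour has the following properties.

1. For each $i\ge j$, we have $\theta_i\le0$ at the upper goal of $G_j$ and $\theta_i\ge0$ at the lower goal. Hence $\theta_i$ vanishes at some time between them.
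2. Suppose that during a time interval the tour serves $f$ lists of type $A_j$ or $B_j$, and $\theta_j$ has net change $\Delta$. Then its variation on this interval is at least $(1-\delta)(2f-\Delta)$. For $f$ reversed lists, the bound is $(1-\delta)(2f+\Delta)$.

*Proof.* For the first claim, fill in every obstacle except $O_i$. The universal cover of the resulting annulus is a strip. Along its outer boundary, the lifts $b_k$ of $p_0$ and the lifts $c_k$ of the upper goal alternate as $\dots,b_0,c_0,b_1,c_1,\dots$, where the index $k$ corresponds to $\theta_i=2k$.

If $\theta_i=2k\ge2$ at this goal, one lift of the tether joins $b_0$ to $c_k$ and another joins $b_1$ to $c_{k+1}$. Their endpoints interleave. They meet the outer boundary only at these endpoints, because the tether bends only at obstacle corners. So the lifts cross, and the tether crosses itself. The lower goal is symmetric.

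For the second claim, let $F(D)=|D|+(1-\delta)D\ge0$. Between consecutive goals of $A_j$ or $B_j$, the change $D$ in $\theta_j$ is congruent to $\delta$ modulo $2$. Thus $D\ge\delta$ or $D\le\delta-2$, and in both cases $F(D)\ge\delta(2-\delta)$. Cut the time interval at the goals of these lists and sum $F$ over the pieces. This gives
$$\operatorname{Var}+(1-\delta)\Delta\ge f(2-\delta)\ge2f(1-\delta).$$
For reversed lists, replace $\theta_j$ by $-\theta_j$. ∎

### B. Lower Bounds for Multi-Goal Visiting

**Theorem 23.** For TMV, the following hold.

1. With $L=\infty$, the supremum of $\mathrm{OPT}_{\rm clear}/\mathrm{OPT}$ is $2$.
2. Over instances with finite $L$, this supremum is at least $5/2$.
3. The constant in Theorem 20 cannot be replaced by a number below $3$.

*Proof.* We compare an arbitrary uncrossed tour with the *direct tour*. The direct tour runs along the top or bottom of the corridor within each list $A_j,B_j,\bar A_j,\bar B_j$. It moves vertically only at abscissae outside the intervals $(u_j,v_j)$, and it approaches and leaves $q$ along the horizontal axis.

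The direct tour serves $R_j$ with length $2w_j+O(\eta)$ and ends that list in the configuration in which it began. Below, $o(1)$ refers to $\eta\to0$ with the other parameters fixed.

*Claim 1.* Take one obstacle, $w_1=W=1$, and the goals
$$A_1B_1G_1\bar B_1\bar A_1.$$
The direct tour winds once and unwinds, with length $4+o(1)$.

Cut an uncrossed tour at a zero of $\theta_1$ within $G_1$. Lemma 22 applies to both parts with $f=2$ and $\Delta=0$. By (2), the length is at least $8(1-\delta)-o(1)$. Letting $m\to\infty$ gives the lower bound, and Corollary 21 gives the upper bound.

*Claim 2.* Take obstacles $O_0,\dots,O_n$ with $w_0=n$ and $w_1=\dots=w_n=1$. Put $L=W=2n+2$. The goals are $q$ followed by $k$ copies of the block
$$(R_n\bar A_n)\cdots(R_1\bar A_1)\;R_0\;(A_1R_1)\cdots(A_nR_n)\;q.$$
The direct tour has length $k(8n+4)+2L+o(1)$.

Between the lists $R_j$, its tether passes above the obstacles and has length at most $L$. During $R_j$, its tether length is at most
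$$a_j+2w_j+o(1)\le2n+1+o(1)<L.$$
So the direct tour is admissible.

An admissible uncrossed tour starts and ends each block with every $\theta_j=1$. For $\theta_0$, cut the block at a zero within $G_0$. The first part contains $B_0$ and has $\Delta=-1$. The second contains $\bar B_0$ and has $\Delta=1$. The variation is therefore at least $6(1-\delta)$.

For $j\ge1$, cut at zeros of $\theta_j$ within the first $G_j$, within $G_0$, and within the second $G_j$. Lemma 22 gives the following bounds.

| Part | Lists served | $\Delta$ | Variation at least |
|---|---|---|---|
| 1 | $B_j$ | $-1$ | $3(1-\delta)$ |
| 2 | $\bar B_j,\bar A_j$ | $0$ | $4(1-\delta)$ |
| 3 | $A_j,B_j$ | $0$ | $4(1-\delta)$ |
| 4 | $\bar B_j$ | $1$ | $3(1-\delta)$ |

By (2), each block costs at least $(6n+14n)(1-\delta)-o(1)$. The ratio is thus at least
$$\frac{20nk(1-\delta)}{k(8n+4)+4n+4}-o(1).$$
The fraction tends to $5/2$ as $m,k,n\to\infty$.

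*Claim 3.* Take one obstacle, $w_1=W=1$, and the goals $q\,(R_1q)^k$. The direct tour has length $2k+2+o(1)$, and its tether has length $1$ whenever it serves $q$.

A clear tour using no more tether at these goals has $\theta_1=1$ there. As for $\theta_0$ above, each repetition costs at least $6(1-\delta)-o(1)$. Letting $m,k\to\infty$ gives the ratio $3$. ∎

### C. Planning to a Single Goal

**Remark 24.** No constant bounds the ratio for TP. Take one obstacle with $w_1=W=1$ and $L=3$. Start at the lower goal of $G_1$ with $\theta_1=2$. This configuration is clear, since the robot can approach it by passing above $O_1$ and returning below it without touching the tether.

The upper goal of $G_1$ can be reached at cost $2\eta$ by crossing the tether. A clear configuration there has $\theta_1\le0$, by Corollary 13 and the proof of Lemma 22. By (2), reaching it costs at least $2(1-3\eta)$.

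## VIII. Conclusion

For a point robot with a taut tether and a base on the boundary of a polygonal environment, forbidding the robot to drive over its tether cuts the configuration space along fixed straight walls. The remaining workspace is convex. Every tour from the retracted configuration can be moved into it with a detour factor of at most $3+\sqrt2$ and no extra tether.

For ordered goals and an unlimited tether, the optimal factor is $2$. A length limit strictly raises it, but its exact value is not determined here. It lies between $5/2$ and $3+\sqrt2$, and between $3$ and $3+\sqrt2$ when the tether may not be longer at any goal. Detour bounds for robots of positive size are also left open.
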